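# Sequential Sampling of Graph Signals with Unknown Hyperparameters: A Phase Transition in the Cost of Matching the Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract:** The best nodes at which to sample a graph signal depend on a prior whose hyperparameters are rarely known. We ask how many noisy samples of one Gaussian graph signal are needed to match an oracle that knows the prior and takes $m$ samples. Matching means reaching the oracle's per-node mean square error up to a factor $1+\varepsilon$ and an additive $\varepsilon$ times the noise variance. Suppose that the noise variance is unknown and that the covariance lies in a known affine family of fixed dimension $d$ and bounded dynamic range. In the worst case over graphs and families, the answer has a phase transition in the peak signal-to-noise ratio $\kappa$. It is $(1+o(1))m$ if $\kappa/\sqrt m\to0$, and $(d+1+o(1))m$ if $\kappa/\sqrt m\to\infty$. Both constants are exact: two rounds of sampling attain them, and no sequential strategy improves them. Non-adaptive sampling can need polynomially more samples, already for $d=2$. For Butterworth priors of bounded order with all hyperparameters unknown, $(1+\varepsilon)m$ samples suffice on every connected graph, provided that $m/\kappa^2$ exceeds a polynomial in $1/\varepsilon$ and the logarithms of $m$, the graph size and the Laplacian condition number. All results concern sample counts, not running time.

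**Keywords:** graph signal; sequential sampling; unknown hyperparameters; oracle inequality; phase transition

## 1. Introduction

Measurements on sensor networks and other irregular domains are naturally described as graph signals [1]. A standard statistical model for them is a Gaussian vector whose covariance is a function of the graph Laplacian [2]. When this covariance and the noise level are known, choosing where to sample is a problem of Bayesian experimental design [3]. In practice they must be learned from the same realization that is being estimated, and out of the same sampling budget.

Lin, Xu, Feng and Hu [4] studied this situation for approximately bandlimited signals with a Butterworth spectrum. Their algorithm alternates expectation maximization with uncertainty sampling. They prove its consistency, under conditions on the estimated hyperparameters, in a limit where every node is sampled infinitely often. Their simulations suggest something stronger: at a finite budget, the error approaches that of a sampler that is told the hyperparameters. This raises the question studied here. How many additional samples does it cost not to know the model?

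Earlier theory addresses neighboring questions. Chen et al. [5] found that active sampling has no advantage in minimax rate over designed sampling for a given class of approximately bandlimited signals. For Gaussian processes with unknown kernel parameters, Krause and Guestrin [6] bound the advantage of sequential designs under information criteria, and Hoang et al. [7] approximate the Bayes-optimal policy. Pronzato [8] proves asymptotic optimality of adaptive design on a fixed finite design space, and Zhu et al. [9] adapt to an unknown dimension in linear bandits. To our knowledge, the sampling overhead relative to the best design for the true prior has not been determined.

In this work, we determine the worst-case overhead for affine covariance families of fixed dimension $d$ and bounded dynamic range, with matching defined by (3) below. It is governed by the peak signal-to-noise ratio (SNR).

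- If the peak SNR is $o(\sqrt m)$, the overhead factor is exactly $1$. The hyperparameters are asymptotically free, and this upper bound needs no assumption on the dynamic range.
- If the peak SNR may be much larger than $\sqrt m$, the factor is exactly $d+1$. Each hyperparameter then costs one whole oracle budget, even for nonincreasing spectra.

The reason is that a sampling plan can be judged from a small random part of it at moderate SNR. At high SNR, a strong nuisance component can hide the quality of a plan until almost all of its nodes have been sampled. We also show that feedback is essential, and we apply the upper bound to the prior of [4].

Several of our tools are known. We extrapolate from a few plans to all plans with barycentric spanners [10], in the manner of linear bandits with approximate values [11]. Estimating an error from few samples by pairwise products is in the spirit of [12], and removing a leading eigenspace to reduce variance is used in trace estimation [13]. We also use a sampling theorem of Dolbeault and Cohen [14], a chi-square tail bound [15], and a matrix akin to the erasure-robust frames of [16].

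Section 2 gives the model and Section 3 the algorithm. Section 4 states the main results, Section 5 treats Butterworth priors, and Section 6 concludes. The main proofs are in the appendices.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, $\preceq$ is the positive semidefinite order, and $e_i$ is a standard basis vector. The letter $C$ denotes absolute constants that may change from line to line.

## 2. System Model

### 2.1. Preliminaries

Consider a connected weighted undirected graph with $N\ge2$ nodes. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $v_1=\mathbf 1/\sqrt N,v_2,\dots,v_N$. For a function $s$, write $s(L)=\sum_i s(\lambda_i)v_iv_i^T$.

### 2.2. Signal Prior

The signal is $f\sim\mathcal N(0,\Sigma)$. Typically $\Sigma=s(L)$ for a power spectrum $s\ge0$. The prior of [4] has

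$$s(\lambda)=\frac1{\alpha+\gamma\lambda^{2n}},\qquad \alpha,\gamma,n>0. \tag{1}$$

A *model* $\mathcal M$ is a known set of pairs $(\Sigma,\sigma^2)$, where $\sigma^2>0$ is the noise variance. For $\kappa,\rho\ge1$, we say that $\mathcal M$ has

- *dimension* at most $d$ if all its covariances $\Sigma$ lie in one $d$-dimensional affine space of symmetric matrices;
- *peak SNR* at most $\kappa$ if $\max_i\Sigma_{ii}\le\kappa\sigma^2$ for every member;
- *dynamic range* at most $\rho$ if one matrix $K_0$ satisfies $K_0/\rho\preceq\Sigma/\sigma^2\preceq K_0$ for every member.

For example, a bank of $d$ known filters with unknown powers has dimension at most $d$. The noise variance is not counted in $d$.

### 2.3. Observation Model

Sampling node $i_t$ returns $y_t=f_{i_t}+w_t$, with independent noise $w_t\sim\mathcal N(0,\sigma^2)$. Nodes may be repeated, and all samples come from the same realization $f$.

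A *sequential strategy* chooses each node using earlier observations and its own randomness, and then outputs an estimate $\hat f$. A strategy is *non-adaptive* if its nodes do not depend on the observations. The mean square error is $\mathrm{MSE}=N^{-1}\mathbb E\|\hat f-f\|^2$.

### 2.4. Problem Formulation

A *plan* $a=(\Psi,W)$ consists of an $m\times N$ sampling matrix $\Psi$, whose rows are standard basis vectors, and an $N\times m$ reconstruction matrix $W$. Put $B_a=I-W\Psi$. The error of the plan is $z_a=f-W(\Psi f+w)=B_af-Ww$. With $K=\Sigma/\sigma^2$, its expected squared norm is $\sigma^2J_a(K)$, where

$$J_a(K)=\operatorname{tr}(B_aKB_a^T)+\|W\|_F^2 .$$

Define

$$J^*(K)=\min_aJ_a(K),\qquad R_m=\sigma^2J^*(K)/N. \tag{2}$$

A Gaussian posterior covariance does not depend on the observed values. Hence $R_m$ is the least MSE of any $m$-sample strategy that knows $(\Sigma,\sigma^2)$, including uncertainty sampling with the true hyperparameters.

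A strategy *$\varepsilon$-matches the oracle* on $\mathcal M$ if every member satisfies

$$\mathrm{MSE}\le(1+\varepsilon)R_m+\varepsilon\sigma^2. \tag{3}$$

Some additive term is unavoidable. If $\Sigma=0$ is allowed, a purely multiplicative guarantee forces $\hat f=0$ almost surely. By absolute continuity, the same then holds for every member with that noise level.

## 3. Algorithm

Let $\mathcal M$ have dimension at most $d$, and put $\mathcal K=\{\Sigma/\sigma^2:(\Sigma,\sigma^2)\in\mathcal M\}$. For $0<\varepsilon\le1$, set

$$D=(d+1)/\varepsilon,\qquad b=\lfloor m/D\rfloor,\qquad r=\lfloor\varepsilon b\rfloor .$$

The algorithm has two modes. **Mode (a)** assumes peak SNR at most $\kappa$ and sets $\omega=1$. **Mode (b)** assumes dynamic range at most $\rho$ and sets $\omega=\rho$.

We use the following fact [10]. A bounded set spanning a $q$-dimensional space contains $q$ elements, called a *spanner*, of which every element of the set is a linear combination with coefficients in $[-2,2]$. Indeed, choose $q$ elements whose absolute determinant is at least half the supremum, and apply Cramer's rule.

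### 3.1. Candidate Plans

In mode (a), let $K_0$ be twice the sum of a spanner of $\mathcal K$. Take a maximal $m^{-2}$-separated subset of $\mathcal K$ in the norm $\max_{ij}|\Delta_{ij}|$.

In mode (b), let $K_0$ be the matrix in the definition of dynamic range. Take a maximal $(\rho m)^{-1}$-separated subset of $\mathcal K$ in the norm $\inf\{t:-tK_0\preceq\Delta\preceq tK_0\}$ on the span of $\mathcal K$.

In both modes, $K\preceq K_0$ for all $K\in\mathcal K$. Let $\mathcal A$ contain one optimal plan for each point of the chosen subset. For $a=(\Psi,W)\in\mathcal A$, define

$$\Omega_a=B_aK_0B_a^T+WW^T,\qquad \nu_a=\begin{cases}N+\|W\|_F^2&\text{in mode (a)},\\ N+\operatorname{tr}\Omega_a&\text{in mode (b)}.\end{cases}$$

One realization cannot reveal the variance of a single direction, so we set a few directions aside and estimate them separately. Let $\Pi'_a$ project onto the orthogonal complement of the $r$ leading eigenvectors of $WW^T$. Let $P_a$ project onto the span of those eigenvectors and the $r$ leading eigenvectors of $\Pi_a'\Omega_a\Pi_a'$. (If $r>N$, take all eigenvectors.) Put $\Pi_a=I-P_a$. The *trimmed risk* $\mathbb E\|\Pi_az_a\|^2$ is

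$$\tilde J_a=\ell_a(\Sigma)+\sigma^2\|\Pi_aW\|_F^2,\qquad \ell_a(\Sigma)=\operatorname{tr}(\Pi_aB_a\Sigma B_a^T\Pi_a).$$

### 3.2. Risk Estimation

First, sample one node $b+1$ times, and let $\hat\sigma^2$ be the unbiased sample variance.

Next, suppose that the coordinates of a vector $x$ can be observed with noise. Given a symmetric matrix $Q$ and a positive probability vector $p$, draw $I_1,\dots,I_b,I'_1,\dots,I'_b$ independently from $p$. Observe coordinate $I_t$ twice, obtaining $y_t,y''_t$, and coordinate $I'_t$ once, obtaining $y'_t$. Set

$$Z(x,Q,p)=\frac1b\sum_t\frac{y_ty''_t}{p_{I_t}}+\hat x^TQ\hat x',\qquad \hat x=\frac1b\sum_t\frac{y_te_{I_t}}{p_{I_t}},\qquad \hat x'=\frac1b\sum_t\frac{y'_te_{I'_t}}{p_{I'_t}} .$$

This uses $3b$ samples and, given $x$, is unbiased for $x^T(I+Q)x$. A *test* of plan $a$ produces the following estimate $Z_a$ of $\ell_a(\Sigma)$.

- In mode (a), take $Z_a=Z(f,\,B_a^T\Pi_aB_a-I,\,p)$ with $p_i=\frac1{2N}+\frac{(\Psi^T\Psi)_{ii}}{2m}$.
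- In mode (b), first execute the plan with $m$ samples $y$. Further samples, minus the corresponding entries of $Wy$, are noisy observations of $x=f-Wy$. Take $Z_a=Z(x,-P_a,p)-\hat\sigma^2\|\Pi_aW\|_F^2$ with $p_i=((\Omega_a)_{ii}+1)/\nu_a$.

At most $d$ plans are tested. Fix a covariance $\Sigma_1$ in the model, and restrict the functionals $\ell_a/\nu_a$ to the span of the differences $\Sigma-\Sigma_1$. Choose a spanner of these restrictions, indexed by $a_1,\dots,a_q$ with $q\le d$, and with coefficients $c_{ai}$. For every $a\in\mathcal A$, set

$$\hat J_a=\ell_a(\Sigma_1)+\nu_a\sum_{i=1}^qc_{ai}\frac{Z_{a_i}-\ell_{a_i}(\Sigma_1)}{\nu_{a_i}}+\hat\sigma^2\|\Pi_aW\|_F^2. \tag{4}$$

### 3.3. Sequential Sampling and Estimation

**Algorithm 1** Two-round sampling and estimation.

1. *First round.* Estimate $\sigma^2$, and test $a_1,\dots,a_q$.
2. With $t=\varepsilon\hat\sigma^2/\omega$, choose $\hat a\in\mathcal A$ minimizing $S_a=\max(\hat J_a,0)+t\nu_a$.
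3. *Second round.* Execute $\hat a=(\Psi,W)$ with fresh samples $y$. Estimate the component of $f-Wy$ in the range of $P_{\hat a}$ by the procedure of Lemma A2, obtaining $\tilde x$.
4. Output $\hat f=Wy+\tilde x$.

Within each round, all nodes can be chosen before any value of that round is seen.

## 4. Finite-Sample and Asymptotic Analysis

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal M$ be a model of dimension at most $d$ on any graph, let $0<\varepsilon\le1$, and put $D=(d+1)/\varepsilon$.*

*(a) If the peak SNR is at most $\kappa$ and $m\ge C_0\kappa^2D^{12}$, a two-round strategy $\varepsilon$-matches the oracle with at most $(1+\varepsilon)m$ samples.*

*(b) If the dynamic range is at most $\rho$ and $m\ge C_0\rho^2D^{12}$, a two-round strategy $\varepsilon$-matches the oracle with at most $(d+1+\varepsilon)m$ samples.*

*In both cases, (3) also holds for any true covariance $\Sigma$ satisfying $\Sigma\preceq\Sigma^\circ\preceq\Sigma+m^{-2}\sigma^2I$ for some $(\Sigma^\circ,\sigma^2)\in\mathcal M$.*

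The strategy is Algorithm 1, run with a small absolute multiple of $\varepsilon$. The proof is in Appendix A. Neither condition on $m$ involves $N$. The next theorem shows that the exponent of $\kappa$ in (a) and the factor $d+1$ in (b) are both optimal.

**Theorem 2.** *For every $d\ge1$ and $0<\delta<1$, there are $c,A>0$ with the following property. For every $\rho\ge1$ and all sufficiently large $m$, there are a weighted graph and a model consisting of $d+1$ nonincreasing spectra with $\sigma^2=1$, such that:*

1. *the dynamic range is at most $\rho$, and the peak SNR is at most $A\rho\sqrt m$;*
2. *$R_m\le3/\rho$ for every member;*
3. *every sequential strategy with at most $(d+1-\delta)m$ samples has $\mathrm{MSE}\ge c$ for some member.*

The proof is in Appendix C. Since $c$ does not depend on $\rho$, a budget slightly below $(d+1)m$ loses an arbitrarily large factor in error.

To combine the two theorems, fix $d\ge1$ and a sequence $\kappa_m\ge1$. Call a number $p$ *sufficient* if the following holds for every $\varepsilon>0$, every $\rho\ge1$ and all large $m$. On every graph, every model of dimension at most $d$, dynamic range at most $\rho$ and peak SNR at most $\kappa_m$ admits a strategy that $\varepsilon$-matches the oracle with at most $pm$ samples. Let $p^*$ be the infimum of the sufficient numbers.

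**Corollary 1 (phase transition).**

$$p^*=\begin{cases}1&\text{if }\kappa_m/\sqrt m\to0,\\ d+1&\text{if }\kappa_m/\sqrt m\to\infty.\end{cases}$$

**Proof.** Theorem 1 gives both upper bounds. For the first lower bound, take $N=m$, $\Sigma=I$ and $\sigma^2=1$, so that $R_m\le1/2$. A node sampled $k$ times has posterior variance $1/(1+k)\ge1-k/2$. Thus $pm$ samples give $\mathrm{MSE}\ge1-p/2$, which violates (3) for $p<1$ and small $\varepsilon$. For the second, apply Theorem 2 with $\rho$ and $\varepsilon$ chosen so that $3(1+\varepsilon)/\rho+\varepsilon<c$. ∎

Two rounds are therefore as good as arbitrarily many in this worst-case sense. One round is not.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. For all integers $M\ge2$ and $m\ge C_1M^{32}$, there are a weighted graph and a model of dimension at most $2$, with nonincreasing spectra and $\sigma^2=1$, such that:*

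1. *a two-round strategy with at most $2m$ samples has $\mathrm{MSE}\le7/M^2$ for every member;*
2. *every non-adaptive strategy with at most $Mm/4$ samples has $\mathrm{MSE}\ge1/(128(M+5))$ for some member.*

The proof is in Appendix D. Taking $M$ of order $m^{1/32}$ gives a polynomial separation. Thus the equivalence of active and designed sampling found in [5] does not extend to families of priors.

## 5. Application to Approximately Bandlimited Priors

The family (1) is not affine, but it is very close to an affine family of small dimension. For $0<\varphi\le\pi/2$, let $\mathcal S_\varphi$ consist of the spectra $s:[0,\infty)\to[0,\infty)$ that extend analytically to the sector $|\arg z|<\varphi$ and satisfy $|s(z)|\le s(0)$ there.

This class contains (1) for all $\alpha,\gamma>0$ and $n\le\pi/(4\varphi)$, because $\operatorname{Re}z^{2n}\ge0$ in the sector. It also contains the diffusion spectra $e^{-\tau\lambda}$ and the Matérn spectra $(\alpha+\lambda)^{-\tau}$ for $\tau>0$, and it is closed under nonnegative combinations.

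**Corollary 2.** *There is an absolute constant $C_2$ with the following property. On any connected graph, let $0<\varepsilon\le1$ and $\kappa\ge1$, and suppose that*

$$m\ge C_2\kappa^2\left(\frac{\log(2\lambda_N/\lambda_2)\,\log(Nm)}{\varphi\,\varepsilon}\right)^{12}.$$

*Then one two-round strategy with at most $(1+\varepsilon)m$ samples satisfies (3) for every $s\in\mathcal S_\varphi$ and every $\sigma^2>0$ with $\max_i s(L)_{ii}\le\kappa\sigma^2$.*

**Proof.** We have $s(0)/N\le s(L)_{11}\le\kappa\sigma^2$ and $\kappa\le m$. Hence $|s|\le Nm\sigma^2$ on the sector.

Cover $[\lambda_2,\lambda_N]$ by at most $C\varphi^{-1}\log(2\lambda_N/\lambda_2)$ disjoint intervals of the form $[x,(1+\varphi/4)x)$. The disc of radius $\varphi x/2$ about $x$ lies in the sector. By Cauchy's estimates, the first $k$ Taylor terms at $x$ approximate $s$ on the interval within $2^{1-k}Nm\sigma^2$. This is at most $\sigma^2/(2m^2)$ for $k=\lceil\log_2(4Nm^3)\rceil$.

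Add $\sigma^2/(2m^2)$ to each Taylor polynomial, and keep the value $s(0)$ at zero. The resulting function $s^\circ$ satisfies $s\le s^\circ\le s+\sigma^2/m^2$ at every eigenvalue. All the matrices $s^\circ(L)$ lie in one linear space of dimension at most $C\varphi^{-1}\log(2\lambda_N/\lambda_2)\log(Nm)$. The pairs $(s^\circ(L),\sigma^2)$ have peak SNR at most $2\kappa$. Apply Theorem 1(a) and the last assertion of that theorem. ∎

On unweighted connected graphs, $\lambda_N/\lambda_2$ is at most polynomial in $N$. For bounded order and fixed SNR, a budget polylogarithmic in $N$ therefore already makes the unknown bandwidth, energy, order and noise level nearly free, in the sense of (3).

## 6. Conclusions

For affine families of fixed dimension $d$ and bounded dynamic range, the worst-case cost of unknown hyperparameters is a factor $1$ in samples when the peak SNR is far below $\sqrt m$. It is a factor $d+1$ when the peak SNR may be far above $\sqrt m$. In the first regime, with logarithmic slack, the vanishing gap to the oracle observed in [4] is attainable on every connected graph.

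The results have limits. Algorithm 1 uses optimal designs as a subroutine, and we make no claim about running time or about the particular algorithm of [4]. The graphs in the lower bounds are specially constructed weighted complete graphs with $N$ much larger than $m$. We have not determined the overhead when $\kappa$ is of order exactly $\sqrt m$, nor whether Butterworth priors of fixed order incur an overhead above the threshold.

## Appendix A. Proof of Theorem 1

Rescaling the signal and noise together leaves $\mathcal K$, the candidate plans and all sampling distributions unchanged. It multiplies $\hat J_a$ and $t$ by a common factor. We may therefore assume in the analysis that the true noise variance is $1$.

**Lemma A1.** *Let $x\sim\mathcal N(0,S)$ and $g_i=(S_{ii}+1)/p_i$. Then*

$$\mathbb E\big(Z(x,Q,p)-x^T(I+Q)x\big)^2\le12\Big[\frac1b\sum_ip_ig_i^2+\frac1b\sum_ig_i(QSQ)_{ii}+\frac1{b^2}\sum_{i,j}g_ig_jQ_{ij}^2\Big].$$

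**Proof.** Condition on $x$. The first term of $Z$ has variance at most $b^{-1}\sum_i(x_i^2+1)^2/p_i$. The vectors $\hat x,\hat x'$ are independent, with mean $x$ and covariance at most $E=\operatorname{diag}((x_i^2+1)/(bp_i))$. So the second term has variance at most $2x^TQEQx+\operatorname{tr}(QEQE)$.

The variance of a sum of two terms is at most twice the sum of their variances. Now average over $x$, using Cauchy–Schwarz with $\mathbb E(x_i^2+1)^2\le3(S_{ii}+1)^2$ and $\mathbb E(Qx)_i^4=3(QSQ)_{ii}^2$. ∎

**Lemma A2.** *Let $P$ be an orthogonal projector of rank $k$, and let $\Pi=I-P$. There are a random list of at most $Ck+b$ nodes, whose law depends only on $P$ and $b$, and an estimator $\tilde x$ based on noisy values at those nodes, such that every fixed $x$ satisfies*

$$\mathbb E\|x-\tilde x\|^2\le\|\Pi x\|^2+C(k/b)(\|\Pi x\|^2+N).$$

**Proof.** Assume $k\ge1$. Theorem 1 of [14] states that every $k$-dimensional subspace of an $L^2$ space admits a random set of at most $Ck$ points and a reconstruction in that subspace with the following property. For every function, the expected squared error is at most $C$ times its squared distance from the subspace.

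Apply this with counting measure to $x+w'$, where $w'$ assigns one independent noise value to each node. We obtain $x_1$ in the range of $P$ with $\mathbb E\|x-x_1\|^2\le C(\|\Pi x\|^2+N)$.

Draw $b$ further nodes $I_t$ independently from $p_i=P_{ii}/k$, with observations $y_t$, and set

$$\tilde x=x_1+\frac1b\sum_t\frac{y_t-(x_1)_{I_t}}{p_{I_t}}Pe_{I_t}.$$

Given $x_1$, this has mean $Px$ and total variance at most $(k/b)(\|x-x_1\|^2+N)$. The claim follows by orthogonality. ∎

We now analyze Algorithm 1. Let $K$ be the true covariance and $K^\circ\in\mathcal K$ the nominal one, so that $K\preceq K^\circ\preceq K+m^{-2}I$. The trimmed risks $\tilde J_a$ are evaluated at $K^\circ$. Put $\chi=\kappa$ in mode (a) and $\chi=1$ in mode (b). In both modes,

$$m\ge C_0\chi^2\omega^2D^{12},\qquad b\ge\frac m{2D},\qquad \frac m{4D^2}\le r\le b,$$

and

$$N+\|W\|_F^2\le\nu_a\le\omega\,(J_a(K^\circ)+N). \tag{A1}$$

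**Step 1: the candidates contain a good plan.** The squared $\ell_1$ norms of the rows of $B_a$ sum to at most $2N+2m\|W\|_F^2$. Hence

$$|\operatorname{tr}(B_a\Delta B_a^T)|\le2m(N+\|W\|_F^2)\max_{ij}|\Delta_{ij}|. \tag{A2}$$

Let $K'$ be a point of the separated subset nearest to $K^\circ$. For every plan $a$, the numbers $J_a(K^\circ)+N$ and $J_a(K')+N$ are within a factor $1+2/m$ of each other. In mode (a), this follows from (A2). In mode (b), it follows from $K_0\preceq\rho K^\circ$ and $K_0\preceq\rho K'$. By (A2), the same comparison holds between $K^\circ$ and $K$.

Therefore the candidate $a^*$ chosen for $K'$ satisfies

$$J_{a^*}(K^\circ)+N\le(1+2/m)^3(J^*(K)+N). \tag{A3}$$

The set $\mathcal K$ spans at most $d+1$ dimensions, and $\kappa\le m$ or $\rho\le m$ in the respective mode. The volume bound for separated sets gives $\log|\mathcal A|\le C(d+1)\log m$.

**Step 2: the effect of trimming.** By construction, $\|\Pi_aW\|^2\le\|\Pi_a'W\|^2\le\|W\|_F^2/r$. In mode (a), the diagonal entries of $K_0$ are at most $2(d+1)\kappa$, so

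$$\operatorname{tr}(\Pi'_a\Omega_a\Pi'_a)\le2\operatorname{tr}K_0+2\|\Pi_a'W\|^2\operatorname{tr}(\Psi K_0\Psi^T)+\|W\|_F^2\le5(d+1)\kappa\frac mr\nu_a .$$

In mode (b), this trace is at most $\nu_a$. In both modes it is at most $C\chi D^3\nu_a$. Removing the $r$ leading eigenvectors leaves an operator norm of at most the trace divided by $r$. Consequently,

$$\|\Pi_a\Omega_a\Pi_a\|\le\frac{C\chi D^5}m\nu_a,\qquad \|\Pi_a\Omega_a\Pi_a\|_F^2\le\frac{C\chi^2D^8}m\nu_a^2. \tag{A4}$$

Note that $\Omega_a$ dominates the covariances of both $B_af$ and $z_a$.

**Step 3: accuracy of a test.** We claim that

$$|Z_a-\ell_a(K^\circ)|\le(V_a+|\hat\sigma^2-1|)\nu_a,\qquad \mathbb EV_a^2\le C\chi^2D^8/m, \tag{A5}$$

where the variables $V_a$ are jointly independent of $\hat\sigma^2$. The independence holds because $\hat\sigma^2$ depends only on the noise in its own samples.

In mode (a), Lemma A1 is applied with $S=K$ and

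$$Q=-P_a-\Pi_aW\Psi-(\Pi_aW\Psi)^T+\Psi^TW^T\Pi_aW\Psi .$$

This matrix has rank at most $2r+2m\le4m$. Put $H=\operatorname{diag}(p)^{-1/2}$. The choice of $p$ gives $\|H\|^2\le2N$ and $\|\Psi H\|^2\le2m$. Thus

$$\|HQH\|\le\big(\|H\|+\|\Pi_aW\|\,\|\Psi H\|\big)^2\le4(m/r)\nu_a .$$

We have $g_i\le2\kappa/p_i$ and $\operatorname{tr}(H^{-1}KH^{-1})\le\kappa$. The three terms in Lemma A1 are therefore at most

$$\frac{8\kappa^2N^2}b,\qquad\frac{2\kappa^2\|HQH\|^2}b,\qquad\frac{16\kappa^2m\|HQH\|^2}{b^2}.$$

Their sum is at most $C\kappa^2D^6\nu_a^2/m$. The quantity being estimated is $\|\Pi_aB_af\|^2$, which has mean $\ell_a(K)$.

In mode (b), we have $S\preceq\Omega_a$, $g_i\le\nu_a$ and $\|Q\|_F^2\le2r$. The three terms sum to at most $4\nu_a^2/b$. The quantity being estimated is $\|\Pi_ax\|^2$, which has mean $\ell_a(K)+\|\Pi_aW\|_F^2$. Subtracting $\hat\sigma^2\|\Pi_aW\|_F^2$ introduces an error of at most $|\hat\sigma^2-1|\nu_a$.

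In either mode, the quantity being estimated has variance at most $2\|\Pi_a\Omega_a\Pi_a\|_F^2$, which is bounded in (A4). Finally, $0\le\ell_a(K^\circ)-\ell_a(K)\le2\nu_a/m$ by (A2). This proves (A5).

By (4), (A5) and $|c_{ai}|\le2$, all candidates simultaneously satisfy

$$|\hat J_a-\tilde J_a|\le X\nu_a,\qquad X=2\sum_{i=1}^qV_{a_i}+(2d+1)|\hat\sigma^2-1|. \tag{A6}$$

**Step 4: reuse of the same realization.** The selected plan depends on $f$, so we control the realized errors of all candidates at once. Define every $z_a$ using the same second-round noise vector $w$.

For $z\sim\mathcal N(0,S)$ and $x>0$, Lemma 1 of [15] gives

$$\mathbb P\big(\|z\|^2>\operatorname{tr}S+2\|S\|_F\sqrt x+2\|S\|x\big)\le e^{-x}.$$

Since $\|S\|_F^2\le\|S\|\operatorname{tr}S$, the threshold is at most $(1+\varepsilon)\operatorname{tr}S+3\|S\|x/\varepsilon$. Define

$$Y=\max_{a\in\mathcal A}\frac{\big(\|\Pi_az_a\|^2-(1+\varepsilon)\tilde J_a\big)_+}{\nu_a}.$$

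A union bound, (A4) and the bound on $\log|\mathcal A|$ give $(\mathbb EY^2)^{1/2}\le C\chi D^6(\log m)/m$. The variable $Y$ is also independent of $\hat\sigma^2$.

Put $U=X+Y$. Since $b\hat\sigma^2$ is chi-square with $b$ degrees of freedom,

$$\mathbb E\,\hat\sigma^{-2}=\frac b{b-2}\le2,\qquad \mathbb E\frac{(\hat\sigma^2-1)^2}{\hat\sigma^2}=\frac2{b-2}.$$

It follows that, for sufficiently large $C_0$,

$$\mathbb E\frac{U^2}{\hat\sigma^2}\le C\Big(\frac{(d+1)^2\chi^2D^8}m+\frac{\chi^2D^{12}\log^2m}{m^2}\Big)\le\frac{\varepsilon^4}{\omega^2}. \tag{A7}$$

For the last inequality, use $m\ge C_0\chi^2\omega^2D^{12}$, $(d+1)/D^2\le\varepsilon^2$ and $\varepsilon^{-4}\le D^4\le m^{1/3}$.

**Step 5: conclusion.** Write $J=J_{a^*}(K^\circ)\ge\tilde J_{a^*}$. We have $\hat J_{\hat a}\le S_{\hat a}$, $\nu_{\hat a}\le S_{\hat a}/t$ and $S_{\hat a}\le S_{a^*}$. With (A6), these give

$$\|\Pi_{\hat a}z_{\hat a}\|^2\le(1+\varepsilon)(\hat J_{\hat a}+U\nu_{\hat a})\le(1+\varepsilon)\Big(1+\frac Ut\Big)\big(J+(U+t)\nu_{a^*}\big).$$

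By (A7), $\mathbb E(U^2/t)\le\varepsilon^3/\omega$. Also $\mathbb Et=\varepsilon/\omega$ and $\mathbb E(1/t)\le2\omega/\varepsilon$. Hence $\mathbb E(U/t)\le2\varepsilon$ and $\mathbb E[(U+t)^2/t]\le4\varepsilon/\omega$. Using (A1) and then (A3),

$$\mathbb E\|\Pi_{\hat a}z_{\hat a}\|^2\le(1+\varepsilon)\big[(1+2\varepsilon)J+4\varepsilon(J+N)\big]\le J^*(K)+C\varepsilon(J^*(K)+N).$$

Apply Lemma A2 conditionally on $\hat a$ and $z_{\hat a}$, with rank at most $2r\le2\varepsilon b$. The same bound follows for $\mathbb E\|\hat f-f\|^2$, with a larger $C$.

The algorithm executes one plan in mode (a) and at most $d+1$ plans in mode (b). It takes at most $(b+1)+3bd+Cr+b\le C\varepsilon m$ other samples. Replacing $\varepsilon$ by $\varepsilon/C$ and enlarging $C_0$ completes the proof. ∎

## Appendix B. Three Lemmas for the Lower Bounds

The first lemma transfers lower bounds from a simpler experiment to a graph. In a *reduced experiment*, there are finitely many hypotheses $\theta\in[1,\rho]^q$. Under $\theta$, the vectors $u\sim\mathcal N(0,I_k)$ and $\xi\sim\mathcal N(0,\operatorname{diag}\theta)$ are independent, and $x=\Gamma(u,\xi)$ for a fixed matrix $\Gamma$. A query returns either one coordinate of $x$ exactly, or one coordinate of $u$ plus fresh standard normal noise. The goal is to estimate $u$.

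**Lemma A3.** *Given a reduced experiment, $T$, $m\ge k$ and $v,p_0>0$, there are a weighted graph and nonincreasing spectra $s_\theta$, affine in $\theta$, such that the following hold with $\sigma^2=1$.*

1. *The dynamic range is at most $\rho$, and the peak SNR is at most $3+\max_{\theta,i}\operatorname{Var}x_i$.*
2. *Let $x_S$ consist of $m$ coordinates of $x$, and let $\hat u=G(x_S+w)$ with $\|G\|\le1$ and $w\sim\mathcal N(0,I_m)$. Under each hypothesis, $R_m\le\mathbb E\|\hat u-u\|^2/k+3m/k^2$.*
3. *Suppose that every reduced strategy with $T$ queries has $\mathbb P(\|\hat u-u\|^2\ge vk)\ge p_0$ under some hypothesis. Then every graph strategy with $T$ samples has $\mathrm{MSE}\ge vp_0/4$ under some hypothesis. The same implication holds for non-adaptive strategies.*

**Proof.** Choose $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_{k+q})$ with $\Lambda_1=\dots=\Lambda_k$, with $\Lambda_l\ge\rho\Lambda_{l+1}$ for $l\ge k$, and with $\Lambda_{k+q}>\|\Gamma\|^2$. Put $\Gamma'=(\Lambda-\Gamma^T\Gamma)^{1/2}$. For a large integer $h$, form $\Phi_0$ by stacking

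- one copy of $\Gamma$ (the *core* rows),
- $h$ copies of $\Gamma'/\sqrt h$ (the *auxiliary* rows),
- $h^2$ copies of $[I_k\ \ 0]$ (the *bulk* rows).

Let $\Phi$ be $\Phi_0$ stacked on $-\Phi_0$, and let $N$ be its number of rows. Then $2h^2k/N\to1$ as $h\to\infty$. The columns of $\Phi$ are orthogonal to $\mathbf 1$, and $\Phi^T\Phi=2\Lambda+2h^2\operatorname{diag}(I_k,0)$.

Take $v_1=\mathbf 1/\sqrt N$, followed by the normalized columns of $\Phi$, and complete these to an orthonormal basis. Set

$$L=NI-\mathbf 1\mathbf 1^T+\sum_{i=2}^N\frac i{2N}v_iv_i^T .$$

The last sum has norm $1/2$, so the off-diagonal entries of $L$ are negative. Also $L\mathbf 1=0$. Thus $L$ is the Laplacian of a weighted complete graph, with eigenvectors $v_i$ in order of strictly increasing frequency.

Let $f=\zeta\mathbf 1+\Phi(u,\xi)$, with an independent $\zeta\sim\mathcal N(0,2(\Lambda_1+h^2)/N)$. Its spectrum equals $2(\Lambda_1+h^2)$ at the first $k+1$ frequencies, $2\theta_l\Lambda_{k+l}$ at the next $q$, and zero afterward. This spectrum is nonincreasing and affine in $\theta$. Since $\mathbb E\zeta^2\to1/k$, assertion 1 holds for large $h$.

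For assertion 2, sample the core nodes corresponding to $x_S$, obtaining $y=x_S+\zeta\mathbf 1+w$. Estimate the bulk nodes by the signed coordinates of $Gy$, and the other nodes by zero. The squared error is

$$N\zeta^2+2h^2\|u-Gy\|^2+2\|\Lambda^{1/2}(u,\xi)\|^2 .$$

So the MSE is at most $\mathbb E\|\hat u-u\|^2/k+(1+m/k)\mathbb E\zeta^2+o(1)$, which gives the assertion for large $h$.

For assertion 3, simulate a graph strategy in the reduced experiment, generating $\zeta$ privately. Core and bulk samples can be simulated exactly with one query each. Answer an auxiliary sample by $\zeta$ plus fresh noise. Given $(u,\xi,\zeta)$, this answer can be coupled to the true one with failure probability at most $h^{-1/2}\|\Gamma'(u,\xi)\|$. For large $h$, the whole simulation therefore agrees with the graph experiment except with probability $p_0/2$, uniformly over strategies and hypotheses.

Let $\hat u_l$ be the signed average of $\hat f$ over the $2h^2$ bulk nodes belonging to $u_l$. The same average of $f$ equals $u_l$. By Cauchy–Schwarz, for large $h$,

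$$\frac{\|\hat f-f\|^2}N\ge\frac{2h^2}N\|\hat u-u\|^2\ge\frac{\|\hat u-u\|^2}{2k}.$$

This gives $\mathrm{MSE}\ge(v/2)(p_0/2)$. The simulation preserves non-adaptivity. ∎

**Lemma A4.** *For $0<\eta\le1/4$, there is $c_0>0$ such that the following holds for large $m$ and $k=\lfloor\eta m\rfloor$. Some $m\times k$ matrix $F$ with orthonormal columns has the property that every principal submatrix of $I-FF^T$ of order $m-2k$ is at least $c_0I$.*

**Proof.** Let $G$ be an $m\times k$ standard Gaussian matrix. With probability tending to one, $\|G\|\le3\sqrt m$. For a unit vector $z$, a set $E$ of $2k$ rows and $0<\tau<1$, bounding the Gaussian density by its maximum gives

$$\mathbb P(\|G_Ez\|\le4\tau\sqrt m)\le(8\tau^2m)^k/k!\le(8e\tau^2m/k)^k .$$

Take a union bound over all $E$ and over a $\tau$-net of the unit sphere of size at most $(3/\tau)^k$. The total is at most $2^m(24e\tau m/k)^k$, which is below $1/2$ if $\tau$ is small in terms of $\eta$.

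Hence some $G$ satisfies $\|G_Ez\|\ge\tau\sqrt m\ge(\tau/3)\|Gz\|$ for all unit $z$ and all $E$. Let the columns of $F$ be an orthonormal basis of its range, so that $F_E^TF_E\succeq(\tau^2/9)I$. If $E'$ is the complement of $E$, then

$$\lambda_{\min}(I-F_{E'}F_{E'}^T)=1-\|F_{E'}\|^2=\lambda_{\min}(F_E^TF_E).$$

Take $c_0=\tau^2/9$. ∎

The last lemma produces the threshold $\sqrt m$. It shows that reading coordinates adaptively does not even gain a logarithmic factor.

**Lemma A5.** *Let $S_0,S_1$ be covariance matrices whose principal submatrices of order $q$ are all at least $\lambda I$, with $\lambda>0$. A deterministic rule reads $q$ distinct coordinates of a centered Gaussian vector, choosing each from the values already read. The laws of the values under $S_0$ and $S_1$ have total variation distance at most $2\sqrt q\,\|S_1-S_0\|/\lambda$.*

**Proof.** Put $\Delta=S_1-S_0$, $S_\tau=S_0+\tau\Delta$ and $g=\|\Delta\|/\lambda$. Let $E=E(y)$ be the ordered list of indices chosen when the values are $y$. By the chain rule, the density of $y$ under $S_\tau$ is the $\mathcal N(0,(S_\tau)_{EE})$ density evaluated at $y$.

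Let $H$ be the inverse of the lower triangular Cholesky factor of $(S_\tau)_{EE}$. Put $z=Hy$ and $G=H\Delta_{EE}H^T$. Under $S_\tau$, the innovations $z_t$ are independent standard normal variables. Moreover, $\|G\|\le g$, and $G_{st}$ is determined by $z_1,\dots,z_{\max(s,t)-1}$. The derivative of the log-density in $\tau$ is

$$\Xi=\tfrac12(z^TGz-\operatorname{tr}G)=\sum_t\Big[z_t\beta_t+\tfrac12G_{tt}(z_t^2-1)\Big],\qquad\beta_t=\sum_{s<t}G_{ts}z_s .$$

The summands are martingale differences, so $\mathbb E\Xi^2\le\mathbb E\sum_t\beta_t^2+qg^2/2$. Now write

$$\beta_t=(Gz)_t-\sum_{s\ge t}G_{ts}z_s .$$

For fixed $t$, the last sum also consists of martingale differences, because $G_{ts}$ is determined before $z_s$ when $s\ge t$. Hence

$$\mathbb E\sum_t\beta_t^2\le2\mathbb E\|Gz\|^2+2\mathbb E\|G\|_F^2\le4qg^2 .$$

The total variation distance is at most $\frac12\int_0^1\mathbb E_\tau|\Xi|\,d\tau\le2\sqrt q\,g$. ∎

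## Appendix C. Proof of Theorem 2

Put $M=d+1$, $\eta=\delta/(2M)$ and $k=\lfloor\eta m\rfloor$. Take $F$ and $c_0$ from Lemma A4, and set $\mu=8M\rho\sqrt m/c_0$. Define a reduced experiment in which $x$ consists of $M$ groups of $m$ coordinates:

$$x_j=\sqrt\rho\,Fu+F\xi_j+\sqrt\mu\,(I-FF^T)\xi'_j,\qquad j=1,\dots,M.$$

Here $u\sim\mathcal N(0,I_k)$, $\xi_j\sim\mathcal N(0,\theta_jI_k)$ and $\xi'_j\sim\mathcal N(0,I_m)$ are independent. Under hypothesis $i\in\{1,\dots,M\}$, with law $\mathbb P_i$, take $\theta_i=1$ and $\theta_j=\rho$ for $j\ne i$. Thus exactly one group measures $u$ accurately. The last term of $x_j$ hides which group this is.

Each coordinate of $x$ has variance at most $2\rho+\mu$. Lemma A3(1) gives assertion 1 with $A=5+8M/c_0$.

Under hypothesis $i$, the estimator $\hat u=\rho^{-1/2}F^T(x_i+w)$ has $\mathbb E\|\hat u-u\|^2=2k/\rho$. Lemma A3(2) gives $R_m\le2/\rho+3m/k^2\le3/\rho$ for large $m$. This is assertion 2.

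For assertion 3, fix a reduced strategy with $T\le(M-\delta)m$ queries. Let $\mathbb P_0$ be the reference law in which every $\theta_j$ equals $\rho$.

Under $\mathbb P_0$, even knowing all of $x$ amounts to $M$ observations of $u$ with unit noise. Suppose that the strategy makes $n_l$ direct queries to $u_l$. Given $x$ and the whole history, the coordinates of $u$ are independent Gaussians with variances $1/(1+M+n_l)$. At least $k/2$ indices have $n_l\le2T/k\le4M/\eta$. Put

$$v=\frac1{4(1+M+4M/\eta)} .$$

A centered Gaussian measure gives a ball the most mass when the ball is centered at zero [17]. Therefore

$$\mathbb P_0(\|\hat u-u\|^2<vk)\le\mathbb P\big(\chi^2_{\lceil k/2\rceil}<k/4\big)\le\tfrac14$$

for large $m$.

In every run, some group receives at most $T/M\le m-2k$ queries. Let $\mathcal E_j$ be the event that at most $m-2k$ distinct coordinates of $x_j$ are read and $\|\hat u-u\|^2\ge vk$. The union of these events has $\mathbb P_0$-probability at least $3/4$. So some $j$ satisfies $\mathbb P_0(\mathcal E_j)\ge3/(4M)$.

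To compare $\mathbb P_0$ with $\mathbb P_j$, condition on $u$, the other groups, all query noise and the strategy's randomness. These have the same joint law under both measures. The remaining vector $x_j-\sqrt\rho Fu$ is centered Gaussian with covariance

$$\mu(I-FF^T)+\theta FF^T,$$

where $\theta=\rho$ under $\mathbb P_0$ and $\theta=1$ under $\mathbb P_j$. The two covariances differ by at most $\rho$ in operator norm. Their principal submatrices of order $m-2k$ are at least $c_0\mu I$.

Stop the strategy if it requests an $(m-2k+1)$-st distinct coordinate of $x_j$. If it ends with fewer than $m-2k$, pad it with arbitrary further reads. The event $\mathcal E_j$ is determined by these $m-2k$ values and the conditioned variables. Lemma A5 now gives

$$|\mathbb P_j(\mathcal E_j)-\mathbb P_0(\mathcal E_j)|\le\frac{2\sqrt m\,\rho}{c_0\mu}=\frac1{4M}.$$

Hence $\mathbb P_j(\|\hat u-u\|^2\ge vk)\ge1/(2M)$. Lemma A3(3) proves assertion 3 with $c=v/(8M)$, which depends only on $d$ and $\delta$. ∎

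## Appendix D. Proof of Theorem 3

Take $k=m$ and $x_j=Mu+\xi_j$ for $j=1,\dots,M$, with independent $\xi_j\sim\mathcal N(0,\theta_jI_m)$. Under hypothesis $i\in\{1,\dots,M\}$, let

$$\theta_j=1+M^2(i-j)^2\in[1,M^4].$$

These variances are affine in $(i,i^2)$. So the model from Lemma A3 has dimension at most $2$, and its peak SNR is at most $3+M^2+M^4\le2M^4$.

The estimator $(x_i+w)/M$ shows that $R_m\le2/M^2+3/m\le3/M^2$. For large $C_1$, Theorem 1(a) applies with $\varepsilon=M^{-2}$ and gives assertion 1.

Now fix a non-adaptive reduced strategy with at most $Mm/4$ queries. Some group $i$ receives at most $m/4$ queries in expectation, and hence at most $m/2$ with probability at least $1/2$. Work under hypothesis $i$, and condition on such a list of queries.

At least $m/2$ coordinates of $x_i$ are unread. At most $m/4$ coordinates of $u$ are queried directly more than $M$ times. Thus at least $m/4$ coordinates of $u$ have posterior precision at most

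$$1+M+\sum_{j\ne i}\frac{M^2}{\theta_j}\le1+M+\frac{\pi^2}3\le M+5 .$$

The posterior coordinates are independent Gaussians. As in Appendix C,

$$\mathbb P_i\Big(\|\hat u-u\|^2\ge\frac m{8(M+5)}\Big)\ge\frac12\,\mathbb P\big(\chi^2_{\lceil m/4\rceil}\ge m/8\big)\ge\frac14 .$$

Lemma A3(3) gives assertion 2. ∎

## References

1. Shuman, D.I.; Narang, S.K.; Frossard, P.; Ortega, A.; Vandergheynst, P. The emerging field of signal processing on graphs. *IEEE Signal Process. Mag.* **2013**, *30*, 83–98.
2. Perraudin, N.; Vandergheynst, P. Stationary signal processing on graphs. *IEEE Trans. Signal Process.* **2017**, *65*, 3462–3477.
3. Chamon, L.F.O.; Ribeiro, A. Greedy sampling of graph signals. *IEEE Trans. Signal Process.* **2018**, *66*, 34–47.
4. Lin, S.; Xu, K.; Feng, H.; Hu, B. Sequential sampling and estimation of approximately bandlimited graph signals. *Sensors* **2021**, *21*, 1460.
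5. Chen, S.; Varma, R.; Singh, A.; Kovačević, J. Signal recovery on graphs: Fundamental limits of sampling strategies. *IEEE Trans. Signal Inf. Process. Netw.* **2016**, *2*, 539–554.
6. Krause, A.; Guestrin, C. Nonmyopic active learning of Gaussian processes: An exploration–exploitation approach. In Proceedings of ICML, 2007.
7. Hoang, T.N.; Low, B.K.H.; Jaillet, P.; Kankanhalli, M. Nonmyopic ε-Bayes-optimal active learning of Gaussian processes. In Proceedings of ICML, 2014; pp. 739–747.
8. Pronzato, L. One-step ahead adaptive D-optimal design on a finite design space is asymptotically optimal. *Metrika* **2010**, *71*, 219–238.
9. Zhu, Y.; Katz-Samuels, J.; Nowak, R. Near instance optimal model selection for pure exploration linear bandits. *arXiv* **2021**, arXiv:2109.05131.
10. Awerbuch, B.; Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* **2008**, *74*, 97–114.
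11. Lattimore, T.; Szepesvári, C.; Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. In Proceedings of ICML, 2020.
12. Kong, W.; Valiant, G. Estimating learnability in the sublinear data regime. In Proceedings of NeurIPS, 2018.
13. Meyer, R.A.; Musco, C.; Musco, C.; Woodruff, D.P. Hutch++: Optimal stochastic trace estimation. In Proceedings of SOSA, 2021.
14. Dolbeault, M.; Cohen, A. Optimal pointwise sampling for $L^2$ approximation. *J. Complex.* **2022**, *68*, 101602.
15. Laurent, B.; Massart, P. Adaptive estimation of a quadratic functional by model selection. *Ann. Stat.* **2000**, *28*, 1302–1338.
16. Fickus, M.; Mixon, D.G. Numerically erasure-robust frames. *Linear Algebra Appl.* **2012**, *437*, 1394–1407.
17. Anderson, T.W. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Am. Math. Soc.* **1955**, *6*, 170–176.
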